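# The Transmitter Trojan Channel: A Short Proof of the Single-Letter Achievable Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Trojan inside a transmitter can leak data by altering each symbol of the legitimate codeword, while the legitimate receiver keeps its original decoder. For finite alphabets, Farahnak-Ghazani and Nosratinia showed that this receiver achieves the GMI and LM rates of an averaged channel, provided that the Trojan codebook is large enough for channel resolvability. We give a short, self-contained proof of their theorem, using one elementary threshold bound for both receivers. The proof needs no resolvability, no multi-letter rate expression, and no external coding theorem. It also removes the condition on the size of the Trojan codebook. Under the average error criterion, one sequence of Trojan codebooks serves all legitimate rates below the GMI with i.i.d. coding, and all rates below the LM rate with constant-composition coding.

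**Index Terms:** Transmitter Trojan channel, mismatched decoding, broadcast channel, random coding.

## I. Introduction

Malicious circuitry in a wireless transmitter can send data to an unauthorized receiver without interrupting the intended link [2], [3]. After an initial study of Z channels [4], Farahnak-Ghazani and Nosratinia [1] formulated this threat as the Transmitter Trojan channel. A Trojan codeword is merged with the legitimate codeword one symbol at a time. A rogue receiver decodes the Trojan's message, and the legitimate receiver decodes with a metric that no longer matches its channel.

The main coding theorem for this model is [1, Theorem 1]. For finite alphabets, it gives the rogue receiver every rate $R_0<I(V;Y_0)$. It gives the legitimate receiver the generalized mutual information (GMI) [5] or the LM rate [6], [7] of the channel averaged over the Trojan symbol. The theorem assumes a positive metric and a randomization index, shared by the Trojan and the rogue receiver, whose rate $R'$ satisfies

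$$R_0+R'>I(V;Y'|X). \tag{1}$$

The obstacle is that a fixed Trojan codebook gives the legitimate channel memory. The proof in [1], the only one we know of, approximates that channel in total variation by a memoryless one. It does so through a soft-covering bound in the style of [8], with doubly exponential failure probability. It then shows that truncated multi-letter rate functionals are stable under the approximation, and relies on the coding theorem of [9] for channels with memory.

The decoder, however, scores a codeword only through its joint type with the output. It is therefore enough that the transmitted codeword and the output have the right joint type. A single i.i.d. Trojan codeword already achieves this with high probability, so the size of the Trojan codebook does not matter.

The tools we use are classical. Averaging over another user's codebook is how interference is treated as noise in the scheme of Cover [10] and van der Meulen [11]; see [12, Sec. I]. It is combined with a mismatched decoder in [13, Sec. III]. That random codes need only the right empirical behavior from a channel is central to [14] and [15]. Lemma 1 below is a mismatched form of Shannon's threshold bound [16], closely related to [17, Theorem 1], and its use for the GMI and LM rates is standard [9], [18]. Our contribution is to show that these tools suffice for the Trojan model:

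- We prove [1, Theorem 1], for both receivers and both mismatched rates, from Markov's inequality, Hoeffding's inequality, and the textbook bound on the probability of a type class.
- The same proof removes condition (1), the positivity assumption, and the dependence of the Trojan codebooks on a rate backoff $\epsilon$.
- We show that the legitimate code may instead be prescribed in advance, if it is reliable on the averaged channel and its codewords are typical.

*Notations:* Logarithms are natural, rates are nonnegative, and $[1:e^{nR}]=\{1,\dots,\lceil e^{nR}\rceil\}$. For a single-letter function $f$, we write $f^n$ for the product of its values over $n$ coordinates. We set $0^0=1$ and $\log 0=-\infty$, and a ratio with zero denominator is read as $0$. Expectations ignore outcomes of probability zero.

## II. The Transmitter Trojan Model

We use the model of [1], with all alphabets finite. The legitimate message $M\in[1:e^{nR}]$, the rogue message $M_0\in[1:e^{nR_0}]$, and the randomization index $K\in[1:e^{nR'}]$ are independent and uniform. Taking $R'=0$ removes the index. Given a legitimate codebook $\mathcal C=\{x^n(m)\}$ and a Trojan codebook $\mathcal C_0=\{v^n(m_0,k)\}$, put $X^n=x^n(M)$ and $V^n=v^n(M_0,K)$. The transmitter emits

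$$X'_i=h(X_i,V_i),\qquad i=1,\dots,n, \tag{2}$$

into a memoryless broadcast channel $\widehat w(y',y_0|x')$. The legitimate marginal of this channel is $w(y'|x')$ and the rogue marginal is $w_0(y_0|x')$.

Fix distributions $p_X$ (denoted $p_X^*$ in [1]) and $p_V$. Single-letter expectations and mutual informations refer to

$$P(x,v,y',y_0)=p_X(x)\,p_V(v)\,\widehat w(y',y_0|h(x,v)). \tag{3}$$

The two averaged channels are

$$u(y'|x)=\sum_v p_V(v)\,w(y'|h(x,v)),\qquad u_0(y_0|v)=\sum_x p_X(x)\,w_0(y_0|h(x,v)). \tag{4}$$

The legitimate decoder maximizes the uncontaminated metric $w^n(Y'^n|x^n(m))$ over $m$. The rogue decoder knows $K$ and maximizes $u_0^n(Y_0^n|v^n(m_0,K))$ over $m_0$, making no use of $\mathcal C$. Ties count as errors. The average error probabilities of these decoders are denoted by $P_{\rm e}(\mathcal C,\mathcal C_0)$ and $P_{{\rm e},0}(\mathcal C,\mathcal C_0)$, respectively.

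## III. Random Coding & Achievable Rates

The random Trojan codebook $\mathsf C_0$ has independent codewords with law $p_V^n$. The random legitimate codebook $\mathsf C$ has independent codewords with a law $Q_n$ that does not depend on the Trojan. There are two standard choices.

- In the *i.i.d. ensemble*, $Q_n=p_X^n$.
- In the *constant-composition ensemble*, $Q_n$ is uniform on the sequences of a type $p_n$ satisfying $|p_n(x)-p_X(x)|<1/n$ for all $x$.

In both cases, for all large $n$,

$$Q_n(x^n)\le \kappa_n\,p_X^n(x^n)\quad\text{for all }x^n,\qquad \kappa_n=2(n+1)^{|\mathcal X|}. \tag{5}$$

Indeed, the second law is $p_X^n$ conditioned on the type class of $p_n$. That class has probability at least $(n+1)^{-|\mathcal X|}e^{-nD(p_n\|p_X)}$ [19, Theorem 11.1.4], and $D(p_n\|p_X)\le\sum_x (p_n(x)-p_X(x))^2/p_X(x)=O(n^{-2})$.

For $s\ge0$ and $a:\mathcal X\to\mathbb R$, let

$$r_{s,a}(x,y')=\frac{w(y'|x)^s e^{a(x)}}{\sum_{\bar x}p_X(\bar x)\,w(y'|\bar x)^s e^{a(\bar x)}}. \tag{6}$$

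The mismatched rates for channel $u$ and metric $w$ are, as in [1, Appendix A],

$$I_{\rm GMI}=\sup_{s\ge0}\mathbb E\log r_{s,0}(X,Y'),\qquad I_{\rm LM}=\sup_{s\ge0,\,a}\mathbb E\log r_{s,a}(X,Y'). \tag{7}$$

As described in [1, Sec. III], the GMI belongs to the i.i.d. ensemble and the LM rate to the constant-composition ensemble. The distinction is needed even for memoryless channels, where the i.i.d. ensemble achieves no rate above the GMI [18, Sec. 2.6].

The following bound makes no assumption on how the output depends on the transmitted codeword.

**Lemma 1 (Threshold bound).** *Let $p$ be a distribution and let $r\ge0$ satisfy*

$$\sum_z p(z)\,r(z,y)\le1\quad\text{for all }y. \tag{8}$$

*Let $Y^n$ and $Z^n(j)$, $j\in[1:e^{nR}]$, be random sequences, and fix an index $m$. Suppose that each $Z^n(j)$ with $j\ne m$ is independent of $Y^n$ and has law at most $\kappa p^n$ pointwise. Then the scores $S_j=r^n(Z^n(j),Y^n)$ satisfy, for every real $\gamma$,*

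$$\mathbb P(S_j\ge S_m\text{ for some }j\ne m)\le\mathbb P(S_m\le e^{n\gamma})+\kappa e^{-n(\gamma-R)}. \tag{9}$$

*Proof.* For $j\ne m$ we have $\mathbb E[S_j\mid Y^n]\le\kappa\prod_i\sum_z p(z)r(z,Y_i)\le\kappa$. Markov's inequality gives $\mathbb P(S_j>e^{n\gamma})\le\kappa e^{-n\gamma}$. There are fewer than $e^{nR}$ such indices, so (9) follows from the union bound. ∎

**Theorem 1 (Single-letter achievable rates without resolvability).** *Consider the model of Section II with finite alphabets, and fix $p_X$, $p_V$, $h$ and any rates $R_0,R'\ge0$. There is a deterministic sequence of Trojan codebooks $\mathcal C_0$ with these rates that has both of the following properties as $n\to\infty$.*

*(a) $\mathbb E\,P_{\rm e}(\mathsf C,\mathcal C_0)\to0$ for every $R<I_{\rm GMI}$ under the i.i.d. ensemble, and for every $R<I_{\rm LM}$ under the constant-composition ensemble.*

*(b) If $R_0<I(V;Y_0)$, then $\mathbb E\,P_{{\rm e},0}(\mathsf C,\mathcal C_0)\to0$ for every $R$ under either ensemble.*

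*Proof.* The proof is given in Appendix A. ∎

**Corollary 1 (The theorem of Farahnak-Ghazani and Nosratinia).** *Let $I_{\rm M}$ be $I_{\rm GMI}$ or $I_{\rm LM}$, and use the Trojan codebooks of Theorem 1. For every $R<I_{\rm M}$ there is a sequence of legitimate codebooks of rate $R$ with $P_{\rm e}\to0$. If $R_0<I(V;Y_0)$, the sequence can be chosen so that also $P_{{\rm e},0}\to0$. In particular, [1, Theorem 1] holds.*

*Proof.* Choose a realization of $\mathsf C$ for which $P_{\rm e}$, or $P_{\rm e}+P_{{\rm e},0}$ in the second case, is at most its mean. The statement in [1] is the special case in which (1) holds, the metric is positive on its support, and $R<I_{\rm M}-\epsilon$. ∎

Removing (1) enlarges the scope of the result. For example, if $w_0=w$, then the independence of $X$ and $V$ gives $I(V;Y_0)=I(V;Y')\le I(V;Y'|X)$. In this case (1) requires $R'>0$ at every rogue rate $R_0<I(V;Y_0)$, whereas Theorem 1 allows $R'=0$.

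In Theorem 1 the Trojan codebook is chosen first. The opposite order, in which the Trojan is inserted into an existing system, is also possible. The next result is not needed for Theorem 1.

**Proposition 1 (Prescribed legitimate code).** *Fix a sequence of legitimate codebooks $\mathcal C$ whose codewords use only letters in the support of $p_X$ and have types converging uniformly to $p_X$. For any $R_0,R'\ge0$, the mean $\mathbb E\,P_{\rm e}(\mathcal C,\mathsf C_0)$ equals the error probability of $\mathcal C$ on the memoryless channel $u$ with metric $w$. If $R_0<I(V;Y_0)$, then $\mathbb E\,P_{{\rm e},0}(\mathcal C,\mathsf C_0)\to0$.*

*Proof.* The proof is given in Appendix B. ∎

Thus, if such a code is reliable on $u$ and $R_0<I(V;Y_0)$, both error probabilities tend to zero in probability over the Trojan codebook.

## IV. Conclusion

For finite alphabets, the single-letter rates of the Transmitter Trojan channel follow from averaging over the Trojan codebook and applying a threshold bound at each receiver. No additional randomization is required. We do not claim that the fixed-codebook channel is close to $u^n$ in total variation. That stronger property, which [1] also uses to interpret its detection exponents, is not needed for the achievable rates.

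## Appendix A: Single-Letter Achievable Rates Without Resolvability

We first select the Trojan codebook by testing it on an i.i.d. input, and then replace that input by a legitimate codeword.

Call $(x^n,v^n,y'^n,y_0^n)$ *typical*, in the sense of [20], if its joint type $\widehat P$ satisfies $|\widehat P(t)-P(t)|\le n^{-1/4}P(t)$ for every letter $t=(x,v,y',y_0)$. For any function $f(t)\ge0$ and any real $\gamma<\mathbb E\log f$,

$$f^n>e^{n\gamma}\quad\text{on every typical sequence, for all large }n. \tag{10}$$

This holds because $f>0$ on the support of $P$, a typical sequence stays in that support, and on such a sequence $|\frac1n\log f^n-\mathbb E\log f|\le n^{-1/4}\,\mathbb E|\log f|$. The bounds below are stated for all large $n$.

### A.1 Choice of the Trojan Codebook

In a *test transmission*, the Trojan encoder is fed a sequence $X^n\sim p_X^n$, independent of $(M_0,K)$, in place of a legitimate codeword. Let $\alpha(\mathcal C_0)$ be the probability that $(X^n,V^n,Y'^n,Y_0^n)$ is atypical in this test. Let $\beta(\mathcal C_0)$ be the probability that the rogue decoder errs in it.

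With the random codebook $\mathsf C_0$, the selected codeword $V^n$ has law $p_V^n$ and is independent of $X^n$, whatever the values of $R_0$ and $R'$. The letters $(X_i,V_i,Y'_i,Y_{0,i})$ are therefore exactly i.i.d. with law $P$. By Hoeffding's inequality [21], an empirical frequency in $n$ i.i.d. trials deviates from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. Hence

$$\mathbb E\,\alpha(\mathsf C_0)\le\eta_n:=\sum_{t:\,P(t)>0}2e^{-2P(t)^2\sqrt n}. \tag{11}$$

If $R_0<I(V;Y_0)$, pick $\gamma_0$ strictly between these two numbers and set $r_0(v,y_0)=u_0(y_0|v)/P_{Y_0}(y_0)$. This function satisfies (8) with $p=p_V$, and $\mathbb E\log r_0=I(V;Y_0)$. A rogue error implies that a competing codeword has an $r_0^n$-score at least that of the selected one. Given $(M_0,K)$, each competitor has law $p_V^n$ and is independent of $Y_0^n$. Lemma 1 with $\kappa=1$, together with (10) and (11), gives

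$$\mathbb E\,\beta(\mathsf C_0)\le\eta_n+e^{-n(\gamma_0-R_0)}. \tag{12}$$

For any $R_0$, Markov's inequality shows that each of $\alpha(\mathsf C_0)$ and $\beta(\mathsf C_0)$ exceeds three times its mean with probability at most $1/3$. For each $n$ we can therefore fix $\mathcal C_0$ with

$$\alpha(\mathcal C_0)\le3\eta_n,\qquad\beta(\mathcal C_0)\le3\,\mathbb E\,\beta(\mathsf C_0). \tag{13}$$

This choice involves neither $R$ nor the legitimate ensemble.

### A.2 Completion of the Proof of Theorem 1

Now use $\mathcal C_0$ with the random legitimate codebook $\mathsf C$. The conditional law of $(M_0,K,V^n,Y'^n,Y_0^n)$ given $X^n$ is the same as in the test, and the law of $X^n$ is now $Q_n$. By (5), the probability of any event determined by these variables grows by a factor of at most $\kappa_n$. In particular,

$$\mathbb P(\text{atypical})\le3\kappa_n\eta_n,\qquad\mathbb E\,P_{{\rm e},0}(\mathsf C,\mathcal C_0)\le3\kappa_n\,\mathbb E\,\beta(\mathsf C_0). \tag{14}$$

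Since $\kappa_n$ is polynomial in $n$, (12) and (14) prove (b).

For (a), use (7) to choose $s$, $a$ and $\gamma$ with $R<\gamma<\mathbb E\log r_{s,a}$, taking $a=0$ for the i.i.d. ensemble. The function $r_{s,a}$ satisfies (8) with $p=p_X$, and

$$r_{s,a}^n(x^n,y'^n)=w^n(y'^n|x^n)^s\;e^{\sum_i a(x_i)}\;g(y'^n)$$

for a function $g\ge0$. The sum $\sum_i a(x_i)$ is the same for all codewords, either because $a=0$ or because they share a type. A legitimate decoding error therefore implies that a competing codeword has an $r_{s,a}^n$-score at least that of the transmitted one.

Given $M$, each competitor has law $Q_n$ and is independent of $Y'^n$, because the Trojan acts only on the transmitted codeword. Lemma 1 with $\kappa=\kappa_n$, together with (10) and (14), gives

$$\mathbb E\,P_{\rm e}(\mathsf C,\mathcal C_0)\le3\kappa_n\eta_n+\kappa_ne^{-n(\gamma-R)}\to0.$$

This proves (a). ∎

## Appendix B: Prescribed Legitimate Code

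Condition on $(M,M_0,K)$, and let $x^n$ be the transmitted legitimate codeword. Under the random codebook $\mathsf C_0$, the triples $(V_i,Y'_i,Y_{0,i})$ are independent with laws $P(\cdot\,|x_i)$. In particular, $Y'^n$ has law $u^n(\cdot\,|x^n)$. The legitimate decoder does not use $\mathsf C_0$, so the first claim follows.

The variables $\log r_0(V_i,Y_{0,i})$ are independent and uniformly bounded, since $r_0>0$ on the support of $P$. The average of their means is a linear function of the type of $x^n$, so it tends to $I(V;Y_0)$ uniformly over the codebook. For $R_0<\gamma_0<I(V;Y_0)$, Chebyshev's inequality gives $\mathbb P(r_0^n(V^n,Y_0^n)\le e^{n\gamma_0})\to0$, again uniformly. Lemma 1 with $\kappa=1$ now gives the second claim. ∎

## References

[1] M. Farahnak-Ghazani and A. Nosratinia, "The Transmitter Trojan channel: Achievable rates and error exponents," arXiv:2609.32074, 2026.

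[2] K. S. Subramani, A. Antonopoulos, A. A. Abotabl, A. Nosratinia, and Y. Makris, "Demonstrating and mitigating the risk of an FEC-based hardware Trojan in wireless networks," *IEEE Trans. Inf. Forensics Security*, vol. 14, no. 10, 2019.

[3] K. S. Subramani, N. Helal, A. Antonopoulos, A. Nosratinia, and Y. Makris, "Amplitude-modulating analog/RF hardware Trojans in wireless networks: Risks and remedies," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

[4] M. Farahnak-Ghazani and A. Nosratinia, "Z-channel modeling of hardware Trojans," in *Proc. Allerton Conf. Commun., Control, Comput.*, 2025.

[5] G. Kaplan and S. Shamai, "Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment," *AEÜ*, vol. 47, no. 4, 1993.

[6] J. Y. N. Hui, "Fundamental issues of multiple accessing," Ph.D. dissertation, MIT, 1983.

[7] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

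[8] P. Cuff, "Soft covering with high probability," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[9] A. Ganti, A. Lapidoth, and İ. E. Telatar, "Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

[10] T. M. Cover, "An achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 21, no. 4, 1975.

[11] E. C. van der Meulen, "Random coding theorems for the general discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[12] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596, 2012.

[13] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," arXiv:1512.06618, 2015.

[14] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

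[15] Y. Lomnitz and M. Feder, "Communication over individual channels," arXiv:0901.1473, 2009.

[16] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, no. 1, 1957.

[17] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," arXiv:1303.6166, 2013.

[18] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 2–3, 2020.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, 2001.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, 1963.
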